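\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\title{\bf A Short Proof of the Limit Theorems for Blind Estimation of the Linear Discriminant}
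\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of two normal distributions with a common covariance matrix, the linear discriminant can be estimated without labels by maximizing a convex combination of squared skewness and squared excess kurtosis. Radoji\v{c}i\'c, Nordhausen and Virta proved that every sequence of maximizers is, up to sign, strongly consistent and asymptotically normal, with a limiting covariance matrix that is an explicit multiple of the one for linear discriminant analysis (LDA). We give a short, self-contained proof of the whole result, constants included. Projection pursuit and LDA solve the same kind of estimating equation, in which nuisance quantities need only converge, so one lemma covers both. The constant is then read off from two polynomial identities, in the form of one plus a sum of squares.
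\end{abstract}

\section{Introduction}\label{sec:intro}

The direction that best separates two groups can be sought with or without the group labels. With labels, the standard tool is linear discriminant analysis (LDA). Without them, one can use \textit{projection pursuit} (PP) and look for the projection that is least normal. For a two-group normal location mixture the two approaches have the same target, as was shown by \citet{pena2001} for kurtosis and by \citet{loperfido2013} for skewness, each index failing only at exceptional mixing proportions.

The price of the missing labels was determined by \citet{rnv2021}, whose results we cite with the numbering of the first arXiv version. Their Theorem~4 treats convex combinations of the two squared indices. It gives strong consistency, asymptotic normality and the exact factor by which the limiting covariance matrix exceeds that of LDA. Their Theorems~2 and~3 treat the two pure indices, and their Theorem~1 treats LDA. The proofs linearize each sample moment in the estimating equations and, for PP, repair a singular Jacobian using the unit length constraint. The covariance matrices are then assembled from four lists of 36 terms each.

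Parts of this work can be replaced by other results. For independent component analysis (ICA) with a fixed nonlinearity, limiting variances are found in \citet{hyvarinen1997}, \citet{ollila2010} and \citet{wei2015}, and a brief derivation, which assumes consistency and a stochastic Taylor expansion, in \citet[Theorem~2.2]{ilmonen2012}. Closest to our setting is \citet[Theorem~4.2]{virta2016}. It gives asymptotic normality of some consistent sequence of solutions for the combined index, with variances in terms of moments up to order six. More recently, \citet[Theorems~2 and~3]{rnv2025} showed that the proportionality to LDA follows from affine equivariance once asymptotic normality is known, and that the constant can be found from a linearization of the estimator on whitened data. The shortest route we know of through the literature is thus to prove strong consistency, carry out the ICA expansion with its centering, whitening and constraints, apply equivariance, and substitute the first six moments of the mixture.

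The proof given here is simpler than both routes in three respects. 1) The sample mean, covariance matrix, skewness and kurtosis are never linearized. They enter only as coefficients of a cubic polynomial, and for these the law of large numbers suffices. There is no whitening, no Lagrange multiplier and no separate proof of the convergence rate. 2) LDA needs no asymptotic analysis of its own, being the case of the same lemma in which the polynomial is linear. 3) No moment of the mixture beyond the fourth is evaluated. The polynomial of PP is a multiple of that of LDA plus four orthogonal terms, and Pythagoras' theorem gives the constant. The only limit theory we use is the strong law, the central limit theorem (CLT), Slutsky's theorem and the delta method.

Several ingredients are classical. Our coordinates are those of \citet[Lemma~B.1]{rnv2021}, and the consistency argument is the usual one for maximizers. The view of LDA as a regression goes back to \citet{fisher1936}. An estimating function of the form $f(t)\bz$, with $\bz$ centered and independent of $t$, is unbiased for every $f$, so that $f$ may be estimated at no cost. This instance of Neyman orthogonality underlies the semiparametric approach to ICA of \citet{amari1997}. Our contribution is to put both estimators in this form and to expand one estimating function around the other.

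Section~\ref{sec:estimation} introduces the common estimating equation and applies it to LDA. Section~\ref{sec:combination} states the main theorem and a by-product of its proof, and Section~\ref{sec:discussion} contains closing remarks. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Estimation of the linear discriminant}\label{sec:estimation}

Let $(\bx_1,y_1),(\bx_2,y_2),\ldots$ be independent copies of a pair $(\bx,y)$ with
\begin{align}\label{eq:model}
y\sim\mathrm{Ber}(\alpha_1),\qquad \bx\mid y\sim\mathcal{N}_p\{y\bmu_1+(1-y)\bmu_2,\bSig\},
\end{align}
where $0<\alpha_1<1$, $\bh:=\bmu_2-\bmu_1\neq\bzero$ and $\bSig$ is positive definite. We take $p\geq2$, as the limit theorems are trivial for $p=1$. The estimand is $\bth/\|\bth\|$, where $\bth:=\bSig^{-1}\bh$. Put $\alpha_2:=1-\alpha_1$, $\beta:=\alpha_1\alpha_2$, $\tau:=\bh'\bSig^{-1}\bh$ and
\begin{align*}
\bPsi_U:=\frac{1+\beta\tau}{\beta\|\bth\|^2}\,\bQ\bSig^{-1}\bQ,\qquad \bQ:=\bI_p-\frac{\bth\bth'}{\|\bth\|^2}.
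\end{align*}
We write $\E_n$ and $\Cov_n$ for the mean and covariance under the empirical distribution of the first $n$ pairs. An arrow $\to$ between random quantities denotes almost sure convergence, and ``eventually'' means almost surely for all large $n$. Quantities that are defined only eventually may be given arbitrary values until then.

\subsection{A common estimating equation}

Let $\bu_0:=\bth/\sqrt{\tau}$, so that $\bu_0'\bSig\bu_0=1$, and complete it to a matrix $\bGam=(\bu_0,\bB)$ with $\bGam'\bSig\bGam=\bI_p$. Then $\bu_0'\bh=\sqrt\tau$ and $\bB'\bh=\bB'\bSig\bth=\bzero$. The vector $\tilde\bx:=\bx-\E(\bx)$ is the sum of $(\alpha_1-y)\bh$ and an independent $\mathcal{N}_p(\bzero,\bSig)$ vector. Hence
\begin{align*}
t:=\bu_0'\tilde\bx=b+\varepsilon,\qquad \bz:=\bB'\tilde\bx,\qquad b:=\sqrt\tau(\alpha_1-y),
\end{align*}
where $b$, $\varepsilon\sim\mathcal{N}(0,1)$ and $\bz\sim\mathcal{N}_{p-1}(\bzero,\bI_{p-1})$ are independent and centered. We abbreviate
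\begin{align*}
m:=\E(b^2)=\beta\tau,\qquad \sigma^2:=\E(t^2)=1+m,\qquad \rho:=m/\sigma^2 .
\end{align*}

Suppose that random unit vectors satisfy $\bu_n\to\bth/\|\bth\|$. Dividing $\bGam^{-1}\bu_n$ by its first coordinate shows that $\bu_n$ is eventually a positive multiple of $\bu_0+\bB\bv_n$, for a unique $\bv_n$, and that $\bv_n\to\bzero$. We call
\begin{align*}
\hat t:=(\bu_0+\bB\bv_n)'\tilde\bx=t+\bv_n'\bz
\end{align*}
the \textit{fitted projection} of $\bu_n$. For random polynomials of bounded degree, $g_n\to g$ means that the coefficients converge almost surely to those of a non-random polynomial $g$. The strong law, applied to each monomial, gives
\begin{align}\label{eq:lln}
g_n\to g\quad\Longrightarrow\quad \E_n\{g_n(t,b,\bz)\}\to\E\{g(t,b,\bz)\}.
\end{align}
Below, $\partial$ denotes the derivative with respect to $t$.

\begin{lemma}\label{lem:key}
Under model \eqref{eq:model}, let $\bu_n\to\bth/\|\bth\|$ be unit vectors with fitted projections $\hat t$. Let $f_n\to f$ be polynomials in $(t,b)$ of degree at most three, with $\E(\partial f)\neq0$, and suppose that eventually
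\begin{align}\label{eq:ee}
\E_n\{f_n(\hat t,b)\,\bz\}=\bzero .
\end{align}
Then $\sqrt n(\bu_n-\bth/\|\bth\|)\rightsquigarrow\mathcal{N}_p(\bzero,C_f\bPsi_U)$, where $C_f:=\rho\,\E(f^2)/\{\E(\partial f)\}^2$.
\end{lemma}

No rate of convergence is required of $\bu_n$ or $f_n$. Equation \eqref{eq:ee} is used only for the analysis, so it does not matter that it involves the unknown parameters.

\subsection{Unblind estimation}

Let $\bh_n$ be the sample mean of the group $y=0$ minus that of the group $y=1$, and let $\bS_n$ be the pooled within-group covariance matrix with divisor $n-2$. The LDA estimator is $\bw_n:=\bS_n^{-1}\bh_n$.

\begin{theorem}[\citealp{rnv2021}, Theorem 1]\label{theo:lda}
Model \eqref{eq:model} implies that $\sqrt n(\bw_n/\|\bw_n\|-\bth/\|\bth\|)\rightsquigarrow\mathcal{N}_p(\bzero,\bPsi_U)$.
\end{theorem}

The polynomial belonging to LDA turns out to be the residual of the label after linear regression on the projection,
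\begin{align}\label{eq:r}
r:=b-\rho t=(b-m\varepsilon)/\sigma^2,\qquad\text{for which}\qquad \E(r^2)=\rho,\quad \partial r=-\rho,\quad C_r=1 .
\end{align}

\section{Blind estimation with skewness and kurtosis}\label{sec:combination}

\subsection{Theoretical properties}

For $\bu\neq\bzero$, let $\gamma(\bu)$ and $\kappa(\bu)$ be the third and fourth standardized moments of $\bu'\bx$. Given weights $w_1,w_2\geq0$ with $w_1+w_2=1$, the projection index is
\begin{align*}
\eta(\bu):=w_1\gamma(\bu)^2+w_2\{\kappa(\bu)-3\}^2 .
\end{align*}
Its sample version $\eta_n$ is the same functional of the empirical distribution. For $n>p$ the matrix $\Cov_n(\bx)$ is almost surely non-singular, and then $\eta_n$ is smooth and attains its maximum on the unit sphere $\mathbb{S}^{p-1}$. Both indices are unchanged when $\bu$ is multiplied by a non-zero scalar. Our only assumption is
\begin{align}\label{eq:nondeg}
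w_1(1-4\beta)+w_2(1-6\beta)^2>0 .
\end{align}
It always holds when $w_1,w_2>0$. For pure skewness it says that $\alpha_1\neq1/2$, and for pure kurtosis that $\alpha_1$ is neither $\delta_1:=1/2-1/\sqrt{12}$ nor $\delta_2:=1/2+1/\sqrt{12}$. These are exactly the hypotheses of Theorems 4, 3 and 2 of \citet{rnv2021}. We first record the known Fisher consistency.

\begin{lemma}\label{lem:fisher}
Under \eqref{eq:model} and \eqref{eq:nondeg}, the maximizers of $\eta$ on $\mathbb{S}^{p-1}$ are precisely $\pm\bth/\|\bth\|$.
\end{lemma}

The main theorem uses the constants
\begin{align*}
d:=\sqrt\tau(\alpha_1-\alpha_2),\qquad e:=\tau(1-6\beta),\qquad a_1:=3w_1\sigma^2d,\qquad a_2:=4w_2e,\qquad D:=da_1+ea_2 .
\end{align*}
Since $d^2=\tau(1-4\beta)$, condition \eqref{eq:nondeg} is equivalent to $D>0$.

\begin{theorem}[\citealp{rnv2021}, Theorems 2--4]\label{theo:main}
Assume \eqref{eq:model} and \eqref{eq:nondeg}. Let $\bu_n$ be any measurable choice of maximizer of $\eta_n$ on $\mathbb{S}^{p-1}$, and pick $s_n\in\{-1,1\}$ with $s_n\bu_n'\bth\geq0$. Then
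\begin{itemize}
\item[1)] $s_n\bu_n\to\bth/\|\bth\|$ almost surely;
\item[2)] $\sqrt n(s_n\bu_n-\bth/\|\bth\|)\rightsquigarrow\mathcal{N}_p(\bzero,C_\eta\bPsi_U)$, where
\begin{align}\label{eq:C}
C_\eta=1+\frac{m(2a_1+3da_2)^2+2a_1^2+(18m+6)a_2^2}{\rho D^2}.
\end{align}
\end{itemize}
Equivalently, with $\Delta:=6+24\beta\tau+9\beta(1-2\beta)\tau^2+\beta(1-3\beta)\tau^3$,
\begin{align}\label{eq:Clong}
C_\eta=\frac{N}{\beta\tau^2\{3w_1(1+\beta\tau)(1-4\beta)+4w_2\tau(1-6\beta)^2\}^2},
\end{align}
where
\begin{align*}
N:={}&9w_1^2(1+\beta\tau)^2(1-4\beta)(2+6\beta\tau+\beta\tau^2)\\
&+24w_1w_2\beta\tau^2(1+\beta\tau)(1-4\beta)(1-6\beta)(6+\tau)+16w_2^2\tau(1-6\beta)^2\Delta .
\end{align*}
\end{theorem}

Formula \eqref{eq:Clong} is the constant as originally given. At $w_1=0$ and $w_1=1$ it reduces to the constants for kurtosis and skewness,
\begin{align*}
C_\kappa=\frac{\Delta}{\beta\tau^3(1-6\beta)^2}\qquad\text{and}\qquad C_\gamma=\frac{2+6\beta\tau+\beta\tau^2}{\beta\tau^2(1-4\beta)} .
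\end{align*}

\subsection{Asymptotic comparison with LDA}

The form \eqref{eq:C} shows at once that $C_\eta>1$. The following by-product, which is not needed for the theorems, explains its two summands.

\begin{corollary}\label{cor:comparison}
In the setting of Theorem~\ref{theo:main}, the following hold.
\begin{itemize}
\item[1)] The vectors $\sqrt n(\bw_n/\|\bw_n\|-\bth/\|\bth\|)$ and $\sqrt n(s_n\bu_n-\bw_n/\|\bw_n\|)$ converge jointly in distribution to independent centered normal vectors with covariance matrices $\bPsi_U$ and $(C_\eta-1)\bPsi_U$.
\item[2)] For fixed $\alpha_1$ and $w_1$,
\begin{align*}
\lim_{\tau\to\infty}C_\eta=1+36\beta(1-4\beta)\left\{\frac{w_1\beta+2w_2(1-6\beta)}{3w_1\beta(1-4\beta)+4w_2(1-6\beta)^2}\right\}^2 .
\end{align*}
This limit equals one for some weights satisfying \eqref{eq:nondeg} if and only if $\delta_1<\alpha_1<\delta_2$.
\end{itemize}
\end{corollary}

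To first order, the blind estimator is therefore LDA plus independent noise. The cut-off at $\delta_1,\delta_2$ was observed by \citet[Section~3.2]{rnv2021}, who left its cause open. Part 2) identifies the cause. For distant groups only one term of the noise survives, and the contributions of skewness and kurtosis to it can cancel only when $1-6\beta<0$, that is, when the excess kurtosis is negative.

\section{Discussion}\label{sec:discussion}

The proof separates the probability from the algebra. Lemma~\ref{lem:key} does not use normality. Apart from finite moments, it needs only that $\bz$ is standardized and independent of $(t,b)$. The explicit constant rests on two further facts: $\varepsilon$ is normal, and $b$ takes two values, so that every polynomial in $b$ is linear in $b$.

The dimension has been fixed throughout. The journal version of \citet{rnv2021} adds consistency results for growing dimension, which are separate from the limit theorems above and are not treated here.

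\appendix
\section{Proofs of technical results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Expanding the polynomial $f_n(t+\bv_n'\bz,b)$ in powers of $\bv_n'\bz$ turns \eqref{eq:ee} into the exact identity
\begin{align*}
\bM_n\bv_n=-\E_n\{f_n(t,b)\bz\},\qquad \bM_n:=\sum_{k=1}^3\frac1{k!}\,\E_n\{\partial^kf_n(t,b)\,(\bv_n'\bz)^{k-1}\bz\bz'\}.
\end{align*}
As $\bv_n\to\bzero$, \eqref{eq:lln} gives $\bM_n\to\E\{\partial f(t,b)\,\bz\bz'\}=\E(\partial f)\bI_{p-1}$.

Every monomial $t^jb^k\bz$ has mean zero, because $\bz$ is centered and independent of $(t,b)$. So $\sqrt n\,\E_n(t^jb^k\bz)=O_p(1)$ by the CLT. The coefficients of $f_n-f$ tend to zero, and therefore $\sqrt n\,\E_n\{(f_n-f)(t,b)\bz\}=o_p(1)$. By the CLT and Slutsky's theorem,
\begin{align}\label{eq:linear}
\sqrt n\,\bv_n=-\frac{\sqrt n\,\E_n\{f(t,b)\bz\}}{\E(\partial f)}+o_p(1)\rightsquigarrow\mathcal{N}_{p-1}\{\bzero,(C_f/\rho)\bI_{p-1}\}.
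\end{align}

Finally, $\bu_n$ is the image of $\bv_n$ under $\bv\mapsto(\bu_0+\bB\bv)/\|\bu_0+\bB\bv\|$, whose Jacobian at zero is $\bJ:=\bQ\bB/\|\bu_0\|$. From $\bSig^{-1}=\bGam\bGam'=\bu_0\bu_0'+\bB\bB'$ and $\bQ\bu_0=\bzero$ we get $\bJ\bJ'=\tau\|\bth\|^{-2}\bQ\bSig^{-1}\bQ=\rho\bPsi_U$. The delta method completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lda}]
By the strong law, $\bh_n\to\bh$ and $\bS_n\to\bSig$, so $\bw_n\to\bth$. Let $\hat t$ be the fitted projection of $\bw_n/\|\bw_n\|$. With $\beta_n:=\E_n(y)\E_n(1-y)$, splitting the sample into its two groups gives
\begin{align*}
\Cov_n(\bx)=(1-2/n)\bS_n+\beta_n\bh_n\bh_n',\qquad \Cov_n(\bx,b)=\sqrt\tau\beta_n\bh_n .
\end{align*}
By the first identity, $\Cov_n(\bx)\bw_n$, and hence $\Cov_n(\bx,\hat t)$, is eventually a positive multiple of $\bh_n$. By the second, there is then a scalar $\rho_n$ with
\begin{align*}
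\Cov_n(\bx,\,b-\rho_n\hat t)=\bzero .
\end{align*}
Multiplying by $\bu_0'$ and using \eqref{eq:lln} gives $\rho_n=\Cov_n(t,b)/\Cov_n(t,\hat t)\to\rho$. Multiplying by $\bB'$ gives \eqref{eq:ee} with $f_n(t,b):=b-\rho_nt-\E_n(b-\rho_n\hat t)$. As $f_n\to r$, the claim follows from Lemma~\ref{lem:key} and \eqref{eq:r}.
\end{proof}

For the blind estimator we need one fact about the label. The two values of $b$ are $\sqrt\tau\alpha_1$ and $-\sqrt\tau\alpha_2$, with sum $d$ and product $-m$. Noting that $e=d^2-2m$, we obtain
\begin{align}\label{eq:b}
b^2=db+m,\qquad b^3=db^2+mb=(e+3m)b+md .
\end{align}
In particular, the third and fourth cumulants of $b$ are $\E(b^3)=md$ and $\E(b^4)-3m^2=me$. Adding an independent normal variable changes neither of them, so they are also those of $t$.

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Write $\bu=c\bu_0+\bB\bv$. Then $\bu'\tilde\bx=ct+\bv'\bz$ has variance $c^2\sigma^2+\|\bv\|^2$ and third and fourth cumulants $c^3md$ and $c^4me$. Hence
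\begin{align*}
\eta(\bu)=m^2(w_1d^2\lambda^3+w_2e^2\lambda^4),\qquad\lambda:=\frac{c^2}{c^2\sigma^2+\|\bv\|^2}.
\end{align*}
By \eqref{eq:nondeg} this is strictly increasing in $\lambda\geq0$, and $\lambda$ is largest exactly when $\bv=\bzero$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
\textit{Consistency.} The sample central moments of $\bu'\bx$ of orders two, three and four are polynomials in $\bu$ whose coefficients converge almost surely to their population values. On this event they converge uniformly on $\mathbb{S}^{p-1}$, where the limiting variance is bounded away from zero. Thus $\eta_n\to\eta$ uniformly, and every limit point of $(\bu_n)$ maximizes the continuous function $\eta$. Part 1) follows from compactness and Lemma~\ref{lem:fisher}.

\medskip
\noindent\textit{The estimating equation.} Let $\hat t=t+\bv_n'\bz$ be the fitted projection of $s_n\bu_n$. By scale invariance, $\bv_n$ maximizes $\bv\mapsto\eta_n(\bu_0+\bB\bv)$ over all of $\mathbb{R}^{p-1}$, so the gradient vanishes there. Put $\xi:=t+\bv'\bz-\E_n(t+\bv'\bz)$, and let $k_2:=\E_n(\xi^2)$, $k_3:=\E_n(\xi^3)$ and $k_4:=\E_n(\xi^4)-3k_2^2$ be its sample cumulants. Their gradients in $\bv$ are
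\begin{align*}
\nabla k_2=2\E_n(\xi\bz),\qquad\nabla k_3=3\E_n\{(\xi^2-k_2)\bz\},\qquad\nabla k_4=4\E_n\{(\xi^3-3k_2\xi-k_3)\bz\}.
\end{align*}
The gradient of $\eta_n(\bu_0+\bB\bv)=w_1k_3^2/k_2^3+w_2k_4^2/k_2^4$ is therefore
\begin{align*}
\E_n\left[\left\{\frac{6w_1k_3}{k_2^3}\Bigl(\xi^2-k_2-\frac{k_3}{k_2}\xi\Bigr)+\frac{8w_2k_4}{k_2^4}\Bigl(\xi^3-3k_2\xi-k_3-\frac{k_4}{k_2}\xi\Bigr)\right\}\bz\right].
\end{align*}
At $\bv=\bv_n$ we have $\xi=\hat t-\E_n(\hat t)$, so the expression in braces is a polynomial in $\hat t$ of degree at most three. Moreover, $(\E_n(\hat t),k_2,k_3,k_4)\to(0,\sigma^2,md,me)$ by \eqref{eq:lln}. After multiplication by $\sigma^8/(2m)$, the vanishing of the gradient is thus \eqref{eq:ee}, with $f_n\to f:=a_1g_1+a_2g_2$ and
\begin{align*}
g_1:=t^2-\sigma^2-d\rho t,\qquad g_2:=t^3-3\sigma^2t-md-e\rho t .
\end{align*}
Since $\E(t)=0$ and $\E(t^2)=\sigma^2$, we have $\E(\partial f)=-\rho D\neq0$. Lemma~\ref{lem:key} now gives the limit in part 2), with $C_\eta=\E(f^2)/(\rho D^2)$.

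\medskip
\noindent\textit{The constant.} Let $H_0:=1$, $H_1:=\varepsilon$, $H_2:=\varepsilon^2-1$ and $H_3:=\varepsilon^3-3\varepsilon$ be the first Hermite polynomials in $\varepsilon$. From $t=b+\varepsilon$ and \eqref{eq:b},
\begin{align*}
t^2-\sigma^2&=(b^2-m)+2b\varepsilon+H_2=db+2b\varepsilon+H_2,\\
t^3-3\sigma^2t-md&=(b^3-3mb-md)+3(b^2-m)\varepsilon+3bH_2+H_3=eb+3db\varepsilon+3bH_2+H_3 .
\end{align*}
Subtracting $d\rho t$ and $e\rho t$ turns the leading terms into $dr$ and $er$. Hence
\begin{align}\label{eq:expansion}
f=Dr+(2a_1+3da_2)\,b\varepsilon+a_1H_2+3a_2\,bH_2+a_2H_3 .
\end{align}
The products $b^iH_j$, for $i=0,1$ and $j=0,\ldots,3$, are mutually orthogonal with second moments $m^ij!$, and $r$ is a linear combination of $b$ and $\varepsilon$. So the five terms in \eqref{eq:expansion} are orthogonal, and
\begin{align*}
\E(f^2)=\rho D^2+m(2a_1+3da_2)^2+2a_1^2+18ma_2^2+6a_2^2 .
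\end{align*}
This proves \eqref{eq:C}.

It remains to rewrite \eqref{eq:C} as \eqref{eq:Clong}. We have $C_\eta=\sigma^2\E(f^2)/(mD^2)$. Using $d^2=\tau-4m$ and $e=\tau-6m$, the coefficients of $a_1^2$, $2a_1a_2$ and $a_2^2$ in $\sigma^2\E(f^2)$ are
\begin{align*}
md^2+(1+m)(4m+2)&=2+6m+m\tau,\\
mde+6(1+m)md&=md(6+\tau),\\
me^2+(1+m)(9md^2+18m+6)&=6+24m+9m(\tau-2m)+m\tau(\tau-3m)=\Delta .
\end{align*}
Inserting the definitions of $a_1$ and $a_2$ gives $\sigma^2\E(f^2)=\tau N$, term by term, while $mD^2$ is $\tau$ times the denominator of \eqref{eq:Clong}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comparison}]
Put $q:=f-Dr$, with $f$ as in \eqref{eq:expansion}. By \eqref{eq:linear} and the delta method, the two vectors in part 1) equal $\bJ\sqrt n\,\E_n(r\bz)/\rho$ and $\bJ\sqrt n\,\E_n(q\bz)/(\rho D)$, up to $o_p(1)$. Part 1) follows from the CLT, since $\E(r^2)=\rho$, $\E(rq)=0$, $\E(q^2)=(C_\eta-1)\rho D^2$ and $\bJ\bJ'=\rho\bPsi_U$.

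As $\tau\to\infty$, we have $\rho\to1$ and $D/\tau^2\to3w_1\beta(1-4\beta)+4w_2(1-6\beta)^2>0$. In the numerator of \eqref{eq:C} the last two terms are $O(\tau^3)$, and the first satisfies
\begin{align*}
\tau^{-4}m(2a_1+3da_2)^2=36\tau^{-4}md^2(w_1\sigma^2+2w_2e)^2\to36\beta(1-4\beta)\{w_1\beta+2w_2(1-6\beta)\}^2 .
\end{align*}
This gives the limit in part 2). The condition $\delta_1<\alpha_1<\delta_2$ is equivalent to $\beta>1/6$. If it holds, then $w_1=(12\beta-2)/(13\beta-2)\in(0,1)$ makes $w_1\beta+2w_2(1-6\beta)$ vanish. If $\beta\leq1/6$, this quantity is positive under \eqref{eq:nondeg}, and so is $1-4\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amari and Cardoso(1997)]{amari1997}
Amari, S. and Cardoso, J.-F. (1997), `Blind source separation: semiparametric statistical approach', \textit{IEEE Transactions on Signal Processing} \textbf{45}, 2692--2700.

\bibitem[Fisher(1936)]{fisher1936}
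Fisher, R. A. (1936), `The use of multiple measurements in taxonomic problems', \textit{Annals of Eugenics} \textbf{7}, 179--188.

\bibitem[Hyv\"arinen(1997)]{hyvarinen1997}
Hyv\"arinen, A. (1997), `One-unit contrast functions for independent component analysis: a statistical analysis', in \textit{Neural Networks for Signal Processing VII}, IEEE.

\bibitem[Ilmonen et~al.(2012)]{ilmonen2012}
Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2012), `On asymptotics of ICA estimators and their performance indices', arXiv:1212.3953.

\bibitem[Loperfido(2013)]{loperfido2013}
Loperfido, N. (2013), `Skewness and the linear discriminant function', \textit{Statistics \& Probability Letters} \textbf{83}, 93--99.

\bibitem[Ollila(2010)]{ollila2010}
Ollila, E. (2010), `The deflation-based FastICA estimator: statistical analysis revisited', \textit{IEEE Transactions on Signal Processing} \textbf{58}, 1527--1541.

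\bibitem[Pe\~na and Prieto(2001)]{pena2001}
Pe\~na, D. and Prieto, F. J. (2001), `Cluster identification using projections', \textit{Journal of the American Statistical Association} \textbf{96}, 1433--1445.

\bibitem[Radoji\v{c}i\'c et~al.(2021)]{rnv2021}
Radoji\v{c}i\'c, U., Nordhausen, K. and Virta, J. (2021), `Large-sample properties of blind estimation of the linear discriminant using projection pursuit', arXiv:2103.04678v1. Journal version, with `unsupervised' for `blind' in the title: \textit{Electronic Journal of Statistics} \textbf{15}, 6677--6739.

\bibitem[Radoji\v{c}i\'c et~al.(2025)]{rnv2025}
Radoji\v{c}i\'c, U., Nordhausen, K. and Virta, J. (2025), `Unsupervised linear discrimination using skewness', arXiv:2508.02412.

\bibitem[Virta et~al.(2016)]{virta2016}
Virta, J., Nordhausen, K. and Oja, H. (2016), `Projection pursuit for non-Gaussian independent components', arXiv:1612.05445.

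\bibitem[Wei(2015)]{wei2015}
Wei, T. (2015), `An overview of the asymptotic performance of the family of the FastICA algorithms', arXiv:1505.07008.

\end{thebibliography}

\end{document}
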